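\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{topsep=4pt,itemsep=1pt}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\NE}{\mathsf{NE}}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\gr}{gr}

\title{A short existence proof for single leader multi-follower games
with direct preference maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the existence theorem of Chummongkhon, Kumam and
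Chaipunya for single leader multi-follower games whose lower level is an
abstract economy. Under their hypotheses, the set of points at which a
follower has a feasible improvement is both open and closed, and this forces
it to be empty. The followers' equilibria are therefore exactly the fixed
points of the constraint maps, and the leader minimizes over a nonempty
compact set. The proof uses no gap function, no completeness argument and no
regularity condition, and the preferences may depend on the leader's action
discontinuously. We also state the compactness assumptions that the original
proof uses implicitly, and show that the theorem fails without them.
\end{abstract}

\section{Introduction}

In a bilevel problem, a \emph{leader} commits to a decision, and her cost
depends on how a \emph{follower} reacts to it. If several followers react at
once, their reaction is an equilibrium of a game that has the leader's
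decision as a parameter. One then speaks of a \emph{single leader
multi-follower game} (SLMFG). The usual way to prove that such a game has a
solution is to show that the equilibrium map has a closed graph and to apply
the Weierstra\ss{} theorem. This was done for scalar objectives by Aussel and
Svensson~\cite{AS}, under cardinality constraints in~\cite{ALS}, and for
vector payoffs in~\cite{DKC}.

Chummongkhon, Kumam and Chaipunya~\cite{CKC} treated followers who have no
objective functions and who form an abstract economy in the sense of Shafer
and Sonnenschein~\cite{SS}. Their problem is as follows. The followers are
indexed by $N=\{1,\dots,n\}$, follower~$\nu$ acts in a set~$X_\nu$, and
$X:=\prod_{\nu\in N}X_\nu$. The leader picks $w$ in a subset $Y$ of a
space~$W$ and has a cost $F:W\times X\to\R$. Each $w\in W$ determines
constraint maps $A^w_\nu:X\tto X_\nu$ and preference maps
$P^w_\nu:X\tto X_\nu$. (In~\cite{CKC}, the set $A^w_\nu(x)$ does not depend
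on~$x_\nu$. We do not need this restriction.) The followers' equilibria form
the set
\[
  \NE(w):=\{x\in X \mid x_\nu\in A^w_\nu(x)\ \text{ and }\
  A^w_\nu(x)\cap P^w_\nu(x)=\emptyset\ \text{ for all }\nu\in N\},
\]
and the SLMFG is
\begin{equation}\label{eq:SLMFG}
  \left\{
  \begin{aligned}
    \min_{w,x}\quad & F(w,x)\\
    \text{s.t.}\quad & w\in Y,\quad x\in\NE(w).
  \end{aligned}\right.
\end{equation}

The main result of~\cite{CKC}, Theorem~4.1 there, says that \eqref{eq:SLMFG}
has a solution when the followers' data vary continuously within a
\emph{regular} class of economies. Its proof shows that such a class is a
complete metric space, and uses regularity to get uniform convergence of the
intersections $A_\nu\cap P_\nu$. From this it deduces that a gap function is
lower semicontinuous, and then that the equilibrium map is upper
semicontinuous. Its last step needs $X$ and $Y$ to be nonempty and compact.
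The printed statement leaves compactness out and is false without it
(Remark~\ref{rem:compact}), so we assume it explicitly.

Our purpose is to replace that chain of arguments by one observation. Since
$X$ is connected, the hypotheses force all the intersections
$A^w_\nu(x)\cap P^w_\nu(x)$ to be empty (Theorem~\ref{thm:lower}). There is
then no need to study how they converge. It remains only to check that
$x_\nu\in A^w_\nu(x)$ is a closed condition on $(w,x)$, which follows from the
triangle inequality (Theorem~\ref{thm:closed}). This proves the theorem
of~\cite{CKC} under weaker hypotheses (Theorem~\ref{thm:main}). The use of the
Kakutani--Fan--Glicksberg theorem for the followers and of the Weierstra\ss{}
theorem for the leader is common to our proof and that of~\cite{CKC}, but we
use no result of that paper.

\section{Preliminaries}

We fix the notation and state the three classical facts that we use.

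Let $D$ be a topological space and $(Z,d)$ a metric space. For $C\subset Z$
and $\varepsilon>0$, put
$\U_\varepsilon[C]:=\{z\in Z\mid d(z,C)<\varepsilon\}$. A set-valued map
$T:D\tto Z$, possibly with empty values, has the graph
$\gr T:=\{(x,z)\mid z\in T(x)\}$. It is \emph{upper semicontinuous} if
$\{x\in D\mid T(x)\subset O\}$ is open for every open $O\subset Z$.
\begin{enumerate}[label=(\roman*)]
  \item\label{f:graph} An upper semicontinuous map $T:D\tto Z$ with closed
  values has a closed graph. If $Z$ is compact, the converse also holds
  \cite[Theorems 17.10 and 17.11]{AB}.
  \item\label{f:KFG} (Kakutani--Fan--Glicksberg~\cite{Fan,Gli}.) If $Z$ is a
  nonempty compact convex subset of a Banach space, and $T:Z\tto Z$ has a
  closed graph and nonempty convex values, then $z\in T(z)$ for some $z\in Z$.
  \item\label{f:W} (Weierstra\ss.) A lower semicontinuous real function on a
  nonempty compact topological space attains its minimum. No separation axiom
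  is required.
\end{enumerate}
Except in Remark~\ref{rem:compact}, each $X_\nu$ is a nonempty compact convex
subset of a Banach space. Subsets of $X$ are called open or closed relative
to~$X$.

\section{Stability analysis for the followers' problem}

We first identify the equilibria of a single abstract economy, and then let
the economy vary with the leader's action.

\subsection{An existence result}

A \emph{profile} is a family $(A_\nu,P_\nu)_{\nu\in N}$ of maps
$A_\nu,P_\nu:X\tto X_\nu$.

\begin{theorem}\label{thm:lower}
Let a profile satisfy the following conditions for every $\nu\in N$:
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=3em]
  \item\label{A1} $A_\nu$ and $P_\nu$ are upper semicontinuous, and their
  values are closed and convex;
  \item\label{A2} $A_\nu(x)\neq\emptyset$ for all $x\in X$;
  \item\label{A3} $E_\nu:=\{x\in X\mid A_\nu(x)\cap P_\nu(x)\neq\emptyset\}$
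  is open;
  \item\label{A4} $x_\nu\notin A_\nu(x)\cap P_\nu(x)$ for all $x\in X$.
\end{enumerate}
Then every $E_\nu$ is empty, and there is $\bar x\in X$ with
$\bar x_\nu\in A_\nu(\bar x)$ for all $\nu\in N$.
\end{theorem}

\begin{proof}
By \ref{A1} and~\ref{f:graph}, the set $\gr A_\nu\cap\gr P_\nu$ is closed in
$X\times X_\nu$, hence compact. Its projection to $X$ is $E_\nu$, so $E_\nu$
is closed. It is also open, and the convex set $X$ is connected. Thus
$E_\nu=X$ or $E_\nu=\emptyset$.

Put $T_\nu:=A_\nu\cap P_\nu$ in the first case and $T_\nu:=A_\nu$ in the
second. Each $T_\nu$ has a closed graph and nonempty convex values, and hence
so does $\prod_\nu T_\nu:X\tto X$. By~\ref{f:KFG}, there is $\bar x\in X$ with
$\bar x_\nu\in T_\nu(\bar x)$ for all~$\nu$. By~\ref{A4}, the first case
occurs for no~$\nu$.
\end{proof}

\subsection{A stability result}

Now let $W$ be a topological space, with a profile
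$(A^w_\nu,P^w_\nu)_{\nu\in N}$ for each $w\in W$. We write $E^w_\nu$ for the
corresponding sets in~\ref{A3}. Our only assumption on the dependence on $w$
concerns the constraints.
\begin{enumerate}[label=\textup{(S)},leftmargin=3em]
  \item\label{S} For all $\nu\in N$, $w\in W$ and $\varepsilon>0$, there is a
  neighborhood $V$ of $w$ such that
  $A^v_\nu(y)\subset\U_\varepsilon[A^w_\nu(y)]$ for all $v\in V$ and $y\in X$.
\end{enumerate}
The next argument is a standard one. For continuous constraint maps, a version
of it appears in \cite[Lemma~3.2]{DKC}.

\begin{theorem}\label{thm:closed}
If every $A^w_\nu$ is upper semicontinuous with nonempty closed values, and
\ref{S} holds, then
\[
  M:=\{(w,x)\in W\times X\mid x_\nu\in A^w_\nu(x)\ \text{ for all }\nu\in N\}
\]
is closed in $W\times X$.
\end{theorem}

\begin{proof}
Let $(w,x)\notin M$, and choose $\nu$ with $x_\nu\notin C:=A^w_\nu(x)$. Then
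$\varepsilon:=d(x_\nu,C)/3>0$. Take $V$ from~\ref{S}. By upper semicontinuity,
$x$ has a neighborhood $O$ such that $A^w_\nu(y)\subset\U_\varepsilon[C]$ and
$\|y_\nu-x_\nu\|<\varepsilon$ for all $y\in O$. For $(v,y)\in V\times O$ we get
\[
  A^v_\nu(y)\subset\U_\varepsilon[A^w_\nu(y)]\subset\U_{2\varepsilon}[C],
  \qquad\text{whereas}\qquad d(y_\nu,C)>2\varepsilon .
\]
Hence $V\times O$ does not meet $M$.
\end{proof}

\section{An existence result for the SLMFG}

\begin{theorem}\label{thm:main}
Assume that
\begin{enumerate}[label=\textup{(\alph*)}]
  \item\label{a} $Y$ is a nonempty compact subset of a topological space $W$;
  \item\label{b} $F$ is lower semicontinuous on $W\times X$;
  \item\label{c} every profile $(A^w_\nu,P^w_\nu)_{\nu\in N}$ satisfies
  \ref{A1}--\ref{A4}, and \ref{S} holds.
\end{enumerate}
Then the SLMFG~\eqref{eq:SLMFG} has a solution.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lower}, we have $\gr\NE=M$, and $\NE(w)\neq\emptyset$ for
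every~$w$. So the feasible set of~\eqref{eq:SLMFG} is $M\cap(Y\times X)$, and
it is nonempty. By Theorem~\ref{thm:closed}, it is closed in the compact space
$Y\times X$. By~\ref{f:W}, $F$ attains its minimum on it.
\end{proof}

To see that this contains the theorem of~\cite{CKC}, we recall the definitions
made there. Fix open sets $\cE_\nu\subset X$. Every profile in the class
$\Lambda(\cE)$ satisfies \ref{A1} and~\ref{A2}, has $E_\nu=\cE_\nu$ for
all~$\nu$,\footnote{Condition (A3) is printed in~\cite{CKC} with $=\emptyset$
in place of $\neq\emptyset$. This does not affect us: the definition of
$\Lambda(\cE)$ there uses $\neq\emptyset$ and requires $\cE_\nu$ to be open.}
and admits $\tau>0$ such that, for all $\nu$ and~$x$,
\begin{equation}\label{eq:tau}
  x_\nu\in A_\nu(x)\ \Longrightarrow\
  \U_\tau[\{x_\nu\}]\cap P_\nu(x)=\emptyset .
\end{equation}
With $h$ denoting the Hausdorff distance, the distance between two profiles
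$\lambda$ and $\hat\lambda$ is
\[
  \rho(\lambda,\hat\lambda):=\sum_{\nu\in N}\Big[
  \sup_{x\in X}h\big(A_\nu(x),\hat A_\nu(x)\big)
  +\sup_{x\in X}h\big(P_\nu(x),\hat P_\nu(x)\big)\Big].
\]
A closed set $\Psi\subset\Lambda(\cE)$ is \emph{regular} if there are
$\tau,\alpha>0$ with which all its members satisfy \eqref{eq:tau} and
\[
  \U_\varepsilon[A_\nu(x)]\cap\U_\varepsilon[P_\nu(x)]
  \subset\U_{\alpha\varepsilon}[A_\nu(x)\cap P_\nu(x)]
  \qquad(\nu\in N,\ x\in\cE_\nu,\ \varepsilon>0).
\]

\begin{corollary}[{\cite[Theorem 4.1]{CKC}}]\label{cor:CKC}
Assume \ref{a} and~\ref{b}, and let
$\sigma:w\mapsto(A^w_\nu,P^w_\nu)_{\nu\in N}$ be a continuous map from $W$ into
a regular set $\Psi\subset\Lambda(\cE)$. Then \eqref{eq:SLMFG} has a solution.
\end{corollary}

\begin{proof}
Each $\sigma(w)$ lies in $\Lambda(\cE)$, so it satisfies \ref{A1}--\ref{A3},
and \eqref{eq:tau} gives~\ref{A4}. Condition~\ref{S} holds with
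$V=\{v\in W\mid\rho(\sigma(v),\sigma(w))<\varepsilon\}$. Now apply
Theorem~\ref{thm:main}.
\end{proof}

Neither regularity nor the preference term of $\rho$ was used. The stability
theorem \cite[Theorem~3.5]{CKC} follows as well. Take $W=\Psi$ and let $\sigma$
be the identity. Then $\gr\NE=M$ is closed, so $\NE$ is upper semicontinuous
by~\ref{f:graph}.

This completes the proof of the theorem of~\cite{CKC}. The rest of the section
discusses its hypotheses.

\begin{remark}[Compactness]\label{rem:compact}
The statement printed in~\cite{CKC} asks only that $Y$ be closed and that the
$X_\nu$ be closed and convex. Its proof, however, appeals to the compactness
of~$X$ and to the Weierstra\ss{} theorem. Neither compactness assumption can
simply be deleted. In both examples below, $\Psi$ consists of one profile with
$\cE_\nu=\emptyset$ and $\tau=1$, so it is regular, and $\sigma$ is constant.
\begin{itemize}
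  \item Take $n=1$, $X=[0,1]$, $A_1\equiv\{0\}$, $P_1\equiv\{1\}$, $W=Y=\R$
  and $F(w,x)=w$. Then \eqref{eq:SLMFG} is unbounded below.
  \item Take $n=2$, $X_1=X_2=\R$, $A_1(x)=\{x_2\}$, $A_2(x)=\{x_1+1\}$ and
  $P_\nu(x)=A_\nu(x)+1$, and let $W=Y$ be a point. Then \eqref{eq:SLMFG} is
  infeasible.
\end{itemize}
Replacing compactness by coercivity needs no new argument. The proof of
Theorem~\ref{thm:closed} does not use compactness. Hence, under the hypotheses
exactly as printed in~\cite{CKC}, the feasible set
$M\cap\big(Y\times(X\setminus\bigcup_\nu\cE_\nu)\big)$ is closed.
By~\ref{f:W}, a solution exists whenever some nonempty sublevel set of $F$ on
the feasible set lies in a compact subset of $W\times X$.
\end{remark}

\begin{remark}[The fixed point theorem]
The use of~\ref{f:KFG}, here and in~\cite{CKC}, is to be expected, because
Corollary~\ref{cor:CKC} implies~\ref{f:KFG}. Given $T:Z\tto Z$ as
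in~\ref{f:KFG}, let $W=Y$ be a point, and let $X_1=X_2=Z\times[0,1]$ with the
maximum norm. Write $x_\nu=(z_\nu,t_\nu)$ and put
\[
  A_1(x)=T(z_2)\times\{0\},\qquad A_2(x)=\{(z_1,0)\},\qquad
  P_1(x)=P_2(x)=Z\times\{1\}.
\]
This profile alone forms a regular set, and any equilibrium has
$z_1\in T(z_1)$.
\end{remark}

Theorem~\ref{thm:lower} also shows how restrictive \ref{A1}--\ref{A4} are: no
follower can have a feasible improvement at any point. The cause is that
$P_\nu$ must be upper semicontinuous even on the boundary of~$E_\nu$. Our last
statement removes this requirement. Like Theorem~\ref{thm:main}, it contains
Corollary~\ref{cor:CKC}, where the sets $\Omega_\nu$ below are
$W\times\cE_\nu$. The piecewise map in its proof is a known device, used also
in \cite[Theorem~3.1]{CKC}. For its use with semicontinuity assumed only
on~$E_\nu$, see \cite[Theorem~4.1]{HP}.

\begin{proposition}\label{prop:active}
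Assume \ref{a}, \ref{b} and~\ref{S}. Let every $A^w_\nu$ be upper
semicontinuous with nonempty closed convex values, and let every set
$\Omega_\nu:=\{(w,x)\mid x\in E^w_\nu\}$ be open in $W\times X$. Suppose that,
for some $w_0\in Y$, the profile satisfies~\ref{A4} and the restriction of
each $P^{w_0}_\nu$ to $E^{w_0}_\nu$ is upper semicontinuous with closed convex
values. Then \eqref{eq:SLMFG} has a solution.
\end{proposition}

\begin{proof}
The feasible set is $\big(M\cap(Y\times X)\big)\setminus\bigcup_\nu\Omega_\nu$,
which is compact by Theorem~\ref{thm:closed}. By~\ref{f:W}, it suffices to
find a point of $\NE(w_0)$. We drop $w_0$ from the notation, and put
$T_\nu:=A_\nu\cap P_\nu$ on the open set $E_\nu$ and $T_\nu:=A_\nu$ elsewhere.
This map has nonempty convex values. Its graph is closed by~\ref{f:graph},
being $\gr A_\nu$ with the open set $(E_\nu\times X_\nu)\setminus\gr P_\nu$
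removed. By~\ref{f:KFG}, there is $\bar x$ with
$\bar x_\nu\in T_\nu(\bar x)\subset A_\nu(\bar x)$ for all~$\nu$.
By~\ref{A4}, $\bar x$ lies in no~$E_\nu$, so $\bar x\in\NE(w_0)$.
\end{proof}

For example, take one follower, $W=Y=X=[0,1]$ and $A^w_1\equiv[0,1]$. Let
$P^w_1(x)=\{w\}$ for $x\neq w$, and $P^w_1(w)=\emptyset$. The follower wants to
match the leader, and $\NE(w)=\{w\}$. Proposition~\ref{prop:active} applies to
this game for any lower semicontinuous~$F$, while Corollary~\ref{cor:CKC} does
not.

\end{document}
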